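# The Memory Cost of Efficient One-Pass Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a learner can estimate $d$ means in $[-\rho,\rho]$ when it reads $n$ samples once and keeps $b$ bits per coordinate. For Gaussian data and for coins, whenever $\rho\ge1/2$ or $d\ge\log_2 n$, the minimax risk per coordinate is, up to universal constants,
$$\min\{\rho^2,\ 1/N+\rho^24^{-b}\},\qquad N=n\min\{1,\ 2b/\log_2 n\}.$$
When the term $1/N$ dominates, its leading constant is exactly one. Hence the memory needed for efficient estimation is the larger of two costs: $\frac12\log_2n$ bits per coordinate to accumulate evidence, and the bits needed to write down the answer. A running sum pays both. The lower bound comes from a sharp, dimension-free inequality between memory and Fisher information. The upper bound comes from a learner that finds the least significant digits first. We then show that in every regular parametric model, one pass with $\frac d2\log_2n+\omega(1)$ bits attains the Cramér–Rao bound. In contrast, rate-optimal regression over a Sobolev ellipsoid takes $\Theta(n^{1/(2s+1)}\log n)$ bits, a logarithmic factor more than its output.

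## 1 Introduction

One-pass learning is a setting in which samples arrive in sequence and are discarded after use. Whatever the learner knows about earlier samples must fit in its working memory. The basic statistical question is how much memory it needs to compete with an estimator that sees all samples at once.

An immediate lower bound is the size of the answer. A bounded parameter can be estimated to accuracy about $n^{-1/2}$, so writing it down takes $\frac12\log n$ bits. Standard algorithms need twice as many while they run, because a single sample moves the estimate by only $1/n$. A related concern leads practitioners to train with weights of higher precision than those they deploy (Micikevicius et al., 2018).

How the risk depends jointly on memory and sample size has been studied since Roberts and Tooley (1970), but the known answers mostly take one of the two resources to be unlimited. The survey of Berg et al. (2024) reports no nontrivial problem for which the whole *sample–memory curve* is known. To our knowledge, even for one coin and a learner that knows the time, the number of states needed for risk $O(1/n)$ was only known to lie between $\sqrt n$ and $n$.

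**Contributions.** We determine this curve for several basic estimation problems.

- We prove that a $B$-bit learner retains at most $(2+o(1))B/\log n$ coordinates' worth of the Fisher information in $n$ samples (Theorem 1). The bound holds in every dimension, and the constant is optimal.
- We find the minimax risk of mean estimation up to universal constants. We also find its exact leading constant when neither the parameter range nor the output precision is the bottleneck (Theorem 2).
- We show that every regular $d$-dimensional model has one-pass minimax risk of order $1/n+4^{-B/d}$. The Cramér–Rao bound is attained once $B-\frac d2\log n\to\infty$ (Theorem 7).
- We find the minimax rate of Sobolev regression at every memory budget (Theorem 8). This closes the polylogarithmic gap left by Zhang and Simon (2022).

The proofs are in Appendices A, B and C.

## 2 Related Works

**Finite-memory estimation.** Hellman and Cover (1970) studied testing with finite-state machines. For estimation, time-varying machines with $M$ states reach squared error of order $M^{-2}$ in the limit of infinitely many samples (Wagner, 1972; Koplowitz and Roberts, 1973). For time-invariant machines, the limiting risk for a coin is $\Theta(1/M)$ (Leighton and Rivest, 1986; Berg et al., 2021), an effect examined by Jain and Tyagi (2018). With offline access to the data, $\frac d2\log n$ bits is the leading cost of describing a parameter (Rissanen, 1984) or an approximately sufficient statistic (Hayashi and Tan, 2018). We reach this size in one pass without losing efficiency.

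**The coin problem.** The closest lower bound is due to Braverman et al. (2020). They show that computing the majority of $n$ random bits with large constant advantage takes $\Omega(\log n)$ bits, and they extend this to many interleaved copies. We use their information cost. Our lower bound on that cost has the optimal constant and is linear in the retained Fisher information, so it also covers vanishing advantage. Braverman et al. (2021) show that the number of states needed to test one coin becomes polynomial at bias $n^{-1/3}$. Kazemi and Jog (2026) and Diddapur and Sawettamalya (2026) study the testing problem in communication models.

**Constrained estimation.** Barnes et al. (2020) bound the Fisher information of a $B$-bit message and then apply the van Trees inequality. We follow that route. Applied to the final state, their bound misses the factor $\log n$ in Theorem 1. Zhu and Lafferty (2018) solve Sobolev estimation when only the output is limited in size. Zhang and Simon (2022) give a rate-optimal one-pass regression estimator whose memory is within a polylogarithmic factor of that size. Steinhardt and Duchi (2015) and Sharan et al. (2019) prove memory lower bounds for sparse and high-accuracy linear regression.

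**Algorithmic ideas.** Recovering a number from noisy residues at dyadic scales goes back to phase estimation (Kitaev, 1995). Higgins et al. (2009) use more repetitions for the more significant digits. Modular arithmetic also saves communication in decentralized optimization (Lu and De Sa, 2020). The idea of letting the time index stand in for part of the state comes from the stack-free recursive majority of Braverman et al. (2021). We combine these ideas so that the workspace shrinks as the answer grows.

## 3 Problem Setup

**One-pass learners.** We charge only for memory kept between samples.

**Definition 1 ($B$-bit learner).** A $B$-bit learner has at most $2^B$ states and a fixed initial state $S_0$. At time $k=1,\dots,n$ it reads $X_k$ and draws $S_k$ from a Markov kernel $K_k(\cdot\mid S_{k-1},X_k)$. Its output is a function of $S_n$.

The kernels may depend on $k$, as in a read-once branching program. Remark 6 treats time-invariant learners.

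**Mean estimation.** The samples are i.i.d. with mean $\theta\in[-\rho,\rho]^d$. In the *Gaussian model*, $X_k\sim\mathcal N(\theta,I_d)$. In the *coin model*, $\rho\le1$ and $X_k$ has independent coordinates in $\{-1,1\}$.

**Evaluation metric.** The minimax risk per coordinate is
$$\mathcal R=\inf_{B\text{-bit learners}}\ \sup_{\theta\in[-\rho,\rho]^d}\ \frac1d\,\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$
Throughout, $n\ge2$ and $B>0$. Define the bits per coordinate and the *effective sample size* by
$$b=\frac Bd,\qquad N=n\min\Big\{1,\frac{2b}{\log n}\Big\}.$$

**Assumption 1.** Either $\rho\ge1/2$ or $d\ge\log n$.

Only the upper bounds use this assumption.

**Notation.** We write $\log$ for the base-two logarithm. Entropy and mutual information are in nats. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. A random vector $\xi$ is *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\kappa\|u\|^2/2}$ for all $u$, which implies $\mathbb E\xi=0$. We write $|x|_R$ for the distance from $x$ to $R\mathbb Z$.

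## 4 Main Results

### 4.1 An Information Inequality for Finite Memory

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, and suppose each $\xi_k=\xi(X_k)\in\mathbb R^d$ is $\kappa$-sub-Gaussian. For every $B$-bit learner and every integer $L\ge1$,*
$$\mathcal I:=\mathbb E\Big\|\mathbb E\Big[\sum_{k=1}^n\xi_k\,\Big|\,S_n\Big]\Big\|^2\le\frac{2\kappa(n+L)B}{\log(L+1)} .$$
*In particular, $\mathcal I\le c_n\kappa nB/\log n$ for a sequence with $c_n\le4$ and $c_n\to2$.*

When $\xi$ is the score, $\mathcal I$ is the trace of the Fisher information of the final state. In the Gaussian model, each coordinate of the full sample carries information $n$. Retaining that amount therefore costs about $\frac12\log n$ bits, however the learner shares its memory across coordinates.

### 4.2 Risk Bounds for Mean Estimation

**Theorem 2.** *Suppose Assumption 1 holds. In both the Gaussian and the coin model:*

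1. *For all $n,d,\rho,B$,*
$$\mathcal R\asymp\min\Big\{\rho^2,\ \frac1N+\rho^24^{-b}\Big\}.$$
2. *Let $d,\rho,B$ depend on $n$. If $\rho\sqrt N\to\infty$ and $b-\log(\rho\sqrt N)\to\infty$ as $n\to\infty$, then*
$$\mathcal R=\frac{1+o(1)}N .$$

The term $\rho^24^{-b}$ is the error of writing the answer with $b$ bits per coordinate, which an offline estimator would also incur. The only further effect of the memory limit is to replace $n$ by $N$. Part 2 also shows that the constant $2$ in Theorem 1 is optimal.

### 4.3 The Memory Needed for Efficiency

**Corollary 3.** *Suppose Assumption 1 holds, $n\to\infty$ and $\rho\sqrt n\to\infty$. Let*
$$b^*=\max\{\tfrac12\log n,\ \log(\rho\sqrt n)\}.$$
*If $b-b^*\to\infty$, then $n\mathcal R\to1$. Conversely, $n\mathcal R\to1$ implies $b\ge(1-o(1))b^*$.*

A running sum at unit resolution uses about $\log(\rho n)$ bits per coordinate, which is the *sum* of the two terms in $b^*$. The next two examples follow by substitution in Theorem 2.

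**Example 4 (One coin).** For $d=\rho=1$ and $M\ge2$ states, $\mathcal R\asymp1/n+1/M^2$. If $M/\sqrt n\to\infty$, then $n\mathcal R\to1$. Counting heads takes $n+1$ states.

**Example 5 (Many weak coins).** Let $d\ge\log n$, $\rho=n^{a-1/2}$ and $b=\beta\log n$, where $0<a<\beta\le1/2$. Then $n\mathcal R\to1/(2\beta)$. The best relative efficiency is exactly linear in the memory.

**Remark 6 (Time-invariant learners).** A learner can keep its own clock with $\lceil\log(n+1)\rceil$ bits and freeze at time $n$. When $d\ge\log n$, this costs at most two bits per coordinate. Theorem 2 then holds unchanged in the time-invariant model of Berg et al. (2024). Example 4 fails in that model, by the lower bound of Leighton and Rivest (1986).

**The algorithm.** Consider one coin. The learner spends almost all samples counting heads modulo a large multiple of $\sqrt n$. This gives an efficient estimate of $\theta$, but only modulo some $R$ slightly larger than $n^{-1/2}$. The residue can be rounded to a few bits at almost no cost.

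The learner then doubles the modulus repeatedly, each time adding one leading bit. Higher bits need fewer samples and smaller counters, so the workspace shrinks as the answer grows. A correct doubling leaves the estimation error unchanged.

## 5 Beyond Mean Estimation

### 5.1 Regular Parametric Models

We use the standard notion of regularity (Bickel et al., 1993). No sufficient statistic of finite dimension is required.

**Assumption 2 (Regular model).** The densities $p_\theta$ are indexed by an open set $U\subset\mathbb R^d$. The map $\theta\mapsto\sqrt{p_\theta}\in L^2$ is injective and continuously Fréchet differentiable. The Fisher information $I(\theta)$ is nonsingular. The parameter set $\Theta\subset U$ is compact with nonempty interior.

**Theorem 7.** *Under Assumption 2, with constants depending on the model,*
$$\inf_{B\text{-bit learners}}\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2\asymp\frac1n+4^{-B/d}.$$
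*If $B-\frac d2\log n\to\infty$, there are $B$-bit learners satisfying*
$$n\,\mathbb E_\theta\|\hat\theta-\theta\|^2\le\operatorname{tr}I(\theta)^{-1}+o(1)\quad\text{uniformly over }\theta\in\Theta .$$

Thus the threshold $\frac d2\log n$ is exact up to an arbitrarily slowly diverging additive term. Above it the Cramér–Rao bound is attained, and below it even the rate $1/n$ is impossible.

### 5.2 Nonparametric Regression

**Assumption 3 (Sobolev regression).** The samples are i.i.d. pairs $(x,y)$ with $x\sim\mu$ and $y=f(x)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$. The known functions $\varphi_1,\varphi_2,\dots$ are orthonormal in $L^2(\mu)$ and bounded by $A$. For a fixed $s>0$, the target is $f=\sum_i\theta_i\varphi_i$ with $\sum_ii^{2s}\theta_i^2\le1$.

**Theorem 8.** *Under Assumption 3, for $B\ge1$ and with constants depending on $s$ and $A$,*
$$\inf_{B\text{-bit learners}}\ \sup_f\ \mathbb E\|\hat f-f\|_{L^2(\mu)}^2\asymp n^{-\frac{2s}{2s+1}}+\Big(\frac{\log n}{nB}\Big)^{\frac s{s+1}}+B^{-2s}.$$

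The classical rate is attainable exactly when $B\gtrsim n^{1/(2s+1)}\log n$. With $n^{1/(2s+1)}$ bits, which suffice to store a rate-optimal estimate, every one-pass learner loses a factor $(\log n)^{s/(s+1)}$. The reason is that most relevant coefficients are close to the noise level. Each takes $O(1)$ bits to report but $\Theta(\log n)$ bits to accumulate.

## 6 Conclusions and Future Works

We have determined the sample–memory curve, up to constant factors in the risk, for mean estimation under Assumption 1, for regular parametric models, and for Sobolev regression. For mean estimation we have also found the exact efficiency as a function of memory.

Two cases are not settled here. We do not find the leading constant when $1/N$ and $\rho^24^{-b}$ are comparable. We also give no matching upper bound for a few coins with vanishing biases, which Assumption 1 excludes.

## A Proof of the Lower Bounds

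### A.1 Proof of Theorem 1

Set $S_k=S_n$ for $k>n$. For $j\le\min\{k,n\}$, let $I_{j,k}=I(X_j;S_k\mid S_{j-1})$. The first lemma is the information-cost bound of Braverman et al. (2020).

**Lemma A.1.** *For every $k$, $\sum_{j\le\min\{k,n\}}I_{j,k}\le B\ln2$.*

*Proof.* Given $S_j$, the state $S_k$ is independent of $(S_{j-1},X_j)$. Hence
$$I_{j,k}\le I(X_j,S_j;S_k\mid S_{j-1})=H(S_k\mid S_{j-1})-H(S_k\mid S_j).$$
The sum over $j$ telescopes and is at most $H(S_k)\le B\ln2$. ∎

**Lemma A.2.** *For every integer $\ell\ge1$, $\sum_{j=1}^nI_{j,j+\ell-1}\ge\mathcal I/(2\kappa\ell)$.*

*Proof.* Let $V=\mathbb E[\sum_k\xi_k\mid S_n]$. Let $V_k$ be the conditional expectation of $V$ given all samples and states up to time $k$. This is a martingale with $V_0=0$ and $V_k=V$ for $k\ge n$. By the Markov property, $V_k$ is a function of $S_k$. Put
$$v_k=\mathbb E\|V_k-V_{k-1}\|^2,\qquad a_j=\mathbb E\langle V,\xi_j\rangle .$$
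Then $\sum_kv_k=\mathbb E\|V\|^2=\mathcal I$. By the definition of $V$, also $\sum_ja_j=\mathcal I$.

Fix $j$, let $k=j+\ell-1$, and put $W=V_k-V_{j-1}$. This vector is a function of $(S_{j-1},S_k)$. Since $\xi_j$ is known at time $j$, is centered, and is independent of $S_{j-1}$,
$$\mathbb E\langle W,\xi_j\rangle=a_j,\qquad \mathbb E\|W\|^2=v_j+\dots+v_k .$$

For $t>0$, let $g=t\langle W,\xi_j\rangle-\kappa t^2\|W\|^2/2$. If $X_j$ is replaced by a copy independent of $(S_{j-1},S_k)$, then $\mathbb Ee^g\le1$ by sub-Gaussianity. Moreover $I_{j,k}=I(X_j;S_{j-1},S_k)$, because $X_j$ is independent of $S_{j-1}$. The Donsker–Varadhan inequality therefore gives
$$I_{j,k}\ge\mathbb Eg=ta_j-\frac{\kappa t^2}2(v_j+\dots+v_{j+\ell-1}).$$
Sum over $j$. Each $v_k$ appears at most $\ell$ times, so the sum is at least $t\mathcal I-\kappa t^2\ell\,\mathcal I/2$. Take $t=1/(\kappa\ell)$. ∎

*Proof of Theorem 1.* Sum Lemma A.2 over $\ell\le L$. Each pair $(j,k)$ appears at most once, and $k<n+L$. By Lemma A.1,
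$$\frac{\mathcal I}{2\kappa}\ln(L+1)\le\sum_{\ell=1}^L\frac{\mathcal I}{2\kappa\ell}\le(n+L)B\ln2 .$$
This is the first claim. For the second, take the better of $L=n$ and $L=\lceil n/\log n\rceil$. ∎

### A.2 From Information to Risk

**Lemma A.3.** *Suppose the parameter set contains a cube of side $2r$. Every $B$-bit learner has worst-case risk per coordinate over this cube at least*
$$\frac2{\pi e}\,r^24^{-b}.\tag{1}$$
*Suppose further that the model is the Gaussian model, the coin model with $r\le1/2$, or a Gaussian linear model with bounded random design. If the score is $\kappa$-sub-Gaussian throughout $[-r,r]^d$, the risk over $[-r,r]^d$ is also at least*
$$\Big(\kappa\min\Big\{n,\frac{c_nnb}{\log n}\Big\}+\frac{\pi^2}{r^2}\Big)^{-1}.\tag{2}$$

*Proof.* Under the uniform prior, the differential entropy of $\theta$ given $S_n$ is at least $d\ln(2r)-B\ln2$. If the Bayes risk per coordinate is $D$, this entropy is at most $\frac d2\ln(2\pi eD)$. This proves (1).

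For (2), give the coordinates independent priors with density $r^{-1}\cos^2(\pi t/2r)$ on $[-r,r]$. Each has Fisher information $\pi^2/r^2$. Write $\mathcal I(\theta)$ for the trace of the Fisher information of $S_n$. The van Trees inequality (Gill and Levit, 1995) states that
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\,\mathcal I(\theta)+\pi^2d/r^2}.$$
In the listed models we may differentiate under the integral. This gives $\nabla P_\theta(S_n=z)=\mathbb E_\theta[\mathbf 1\{S_n=z\}\sum_k\xi_k]$, where $\xi_k$ is the score of $X_k$. Hence $\mathcal I(\theta)$ is the quantity bounded in Theorem 1. It is also at most $\kappa nd$ by Jensen's inequality. ∎

*Proof of the lower bounds in Theorem 2.* The Gaussian score $X-\theta$ has $\kappa=1$. The coin score has independent coordinates $(X_i-\theta_i)/(1-\theta_i^2)$, so Hoeffding's lemma gives $\kappa=(1-r^2)^{-2}$.

For part 1, take $r=\rho$ for Gaussians and $r=\rho/2$ for coins. Then (1) gives $\mathcal R\gtrsim\rho^24^{-b}$, and (2) gives $\mathcal R\gtrsim\min\{\rho^2,1/N\}$. Together these give the claim.

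In part 2, the hypotheses imply $b\to\infty$, so eventually $N\ge n/\log n$. Take $r=\min\{\rho,N^{-1/4}\}$. Then $\kappa\to1$ and $r^2N\to\infty$, so (2) gives $\mathcal R\ge(1-o(1))/N$. ∎

## B Proof of the Upper Bounds

### B.1 Preliminaries

In this appendix we assume only that the samples are i.i.d. with mean $\theta\in[-\rho,\rho]^d$, and that each coordinate of $X-\theta$ is $1$-sub-Gaussian. The coordinates may be dependent.

**Stochastic rounding.** To round $x$ to $g\mathbb Z$, choose one of its two neighboring grid points at random so that the mean is $x$. Given $x$, the error is $g^2/4$-sub-Gaussian by Hoeffding's lemma. This operation commutes with reduction modulo any multiple of $g$.

**Modular counters.** A counter with modulus $Q$ and $K$ values rounds one coordinate of each sample to $(Q/K)\mathbb Z$. It keeps the sum of the rounded values modulo $Q$.

### B.2 Recovering the Leading Digits

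Let $\lambda=\max\{0,\lceil\log(1/\rho)\rceil\}$.

**Lemma B.1.** *Let $J\ge0$ and $h\ge1$ be integers, and let $R=4\rho2^{-J}$. Suppose $\lambda\le d$ and $b\ge J+2h+12$. Suppose the learner holds an $h$-bit residue $v_i\in2^{-h}R\mathbb Z/R\mathbb Z$ for each coordinate. Then, with $B$ bits and at most*
$$1+ChR^{-2}(1+\lambda/b)$$
*fresh samples, it can output $\hat\theta$ such that, for every $i$,*
$$\mathbb E(\hat\theta_i-\theta_i)^2\le\mathbb E|v_i-\theta_i|_R^2+R^2\,\mathbb P(|v_i-\theta_i|_R>R/4)+10R^2e^{-3h}.$$
*Here $C$ is universal.*

*Proof.* **The stages.** For $j=0,\dots,J$, let
$$R_j=2^jR,\qquad m_j=\lceil480(j+h)/R_j^2\rceil .$$
We describe one coordinate and drop its index. At the start of stage $j<J$, its register holds an $(h+j)$-bit residue $v^{(j)}$ modulo $R_j$, with $v^{(0)}=v$.

If $m_j\ge2$, run a counter with modulus $2m_jR_j$ and $\lceil2m_jR_j\rceil$ values on $m_j$ fresh samples. Dividing by $m_j$ gives
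$$u_j=\theta+e_j\pmod{2R_j},$$
where $e_j$ is $5/(4m_j)$-sub-Gaussian. The stages with $m_j=1$ form a final segment, since $(j+h)4^{-j}$ decreases. All of them are performed in one step on a single sample $X$, using $u_j=X\bmod2R_j$. Their errors satisfy the same sub-Gaussian bound.

The residue $v^{(j)}$ has two lifts modulo $2R_j$. Let $v^{(j+1)}$ be the one closer to $u_j$. This appends a leading bit and changes no existing bit.

At the end, $R_J=4\rho$. Output the image of $v^{(J)}$ under the triangle wave of period $4\rho$ that is the identity on $[-\rho,\rho]$. This map is $1$-Lipschitz. With $D_j=|v^{(j)}-\theta|_{R_j}$, we thus have $|\hat\theta-\theta|\le D_J$.

**Error.** Call stage $j$ good if $|e_j|<R_j/8$. It is bad with probability at most
$$2e^{-m_jR_j^2/160}\le2e^{-3(j+h)}.$$
The two lifts are antipodal on the circle of length $2R_j$, so the chosen one is within $R_j/2$ of $u_j$. One of the two lifts is at distance $D_j$ from $\theta$. Hence a good stage has two properties:

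- $D_{j+1}\le\frac58R_j<\frac38R_{j+1}$;
- if $D_j\le\frac38R_j$, then $D_{j+1}=D_j$.

It follows that $D_J\le R_j$ whenever all stages from $j$ onward are good. If every stage is good and $D_0\le R/4$, then $D_J=D_0$. Considering the last bad stage gives
$$D_J^2\le D_0^2+R^2\mathbf 1\{D_0>R/4\}+\sum_{j<J}R_{j+1}^2\mathbf 1\{\text{stage }j\text{ is bad}\}.$$
The last sum has expectation at most $8R^2e^{-3h}\sum_j(4e^{-3})^j\le10R^2e^{-3h}$. No independence between stages is used.

**Memory.** The registers alone never exceed $d(h+J)\le\lfloor B\rfloor-1$ bits. Consider a stage with $m_j\ge2$, so that $m_j\le960(j+h)/R_j^2$. Since $j+h\le2^{j+h-1}$, each counter has at most
$$1+480(j+h)2^{J-j}/\rho\le2^w$$
values, where $w=J+h+\lambda+8$.

We process the coordinates in groups, one group after another. Each group is allotted $2^j$ consecutive slots of $m_j$ samples. Let $a$ be the value of the lowest $j$ bits of the first register. The learner ignores all slots except slot $a$. During that slot it erases these $j$ bits and runs the group's counters. At the end of the slot it recovers $a$ from the time index and appends the new leading bits. One flag bit records whether it is in its active slot.

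Lifting does not change $a$, so exactly one slot is active. Since $a$ is determined before the slots begin, the samples in that slot are i.i.d.

The registers take at most $d(h+j+1)$ bits in this stage. The space available for counters is therefore
$$F_j=\lfloor B\rfloor-1-d(h+j+1)+j\ \ge\ d(b-h-j-3)+j .$$
Because $b-h-j-3\ge J-j+h+9$ and $\lambda\le d$, we have $F_j\ge J+h+8+d\ge w$. So we may use groups of size $\lfloor F_j/w\rfloor\ge F_j/(2w)$.

**Samples.** We have $w\le b+\lambda$ and
$$b-h-j-3\ge\frac{b-h-3}{1+j}\ge\frac b{2(1+j)} .$$
The number of groups is thus at most $1+2dw/F_j\le5(1+j)(1+\lambda/b)$. The total number of samples is at most
$$1+\sum_{j\ge0}5(1+j)\Big(1+\frac\lambda b\Big)\,2^j\,\frac{960(j+h)}{4^jR^2}\le1+ChR^{-2}\Big(1+\frac\lambda b\Big).\qquad∎$$

### B.3 Proof of Theorem 2

The lower bounds were proved in Appendix A. If Assumption 1 holds and $\rho\ge2/\sqrt n$, then $\lambda\le\min\{d,\log n\}$. In that case,
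$$\lambda\le d\quad\text{and}\quad1+\lambda/b\le3n/N .\tag{3}$$

*Proof of the upper bound in part 1.* Let $\epsilon^2=1/N+\rho^24^{-b}$, and let $C_0\ge2^{16}$ be a large constant. If $\epsilon\ge\rho/C_0$, output zero, which has risk at most $\rho^2\le C_0^2\min\{\rho^2,\epsilon^2\}$.

Otherwise (3) holds. Choose $J\ge0$ with $R=4\rho2^{-J}\in(C_0\epsilon,2C_0\epsilon]$. Then $2^J\le2^{b+2}/C_0$, so $b\ge J+14$. Apply Lemma B.1 with $h=1$ and $v_i=0$. It uses at most $1+3Cn/C_0^2\le n$ samples, and its risk is at most $2R^2\lesssim\epsilon^2$. ∎

For part 2 we prove a slightly stronger statement. It implies the upper bound because each coordinate has variance at most one.

**Lemma B.2.** *Under the hypotheses of Theorem 2(2) on $n,d,\rho,B$, there are $B$-bit learners with*
$$\mathbb E(\hat\theta_i-\theta_i)^2\le\frac{\sigma_i^2+o(1)}N,$$
*where $\sigma_i^2$ is the variance of coordinate $i$. The $o(1)$ term is uniform over $i$ and over the distributions allowed in Section B.1.*

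*Proof.* **Parameters.** As before, $b\to\infty$ and eventually $N\ge n/\log n$. Also, (3) holds for large $n$. By splitting the sequence, we may assume that the same case of Assumption 1 holds for all $n$.

If $\rho\ge1/2$, then $b-\frac12\log N\to\infty$. This gives $b\ge\frac12\log(n/\log n)$ for large $n$. Hence $N/n\to1$ and $b-\frac12\log n\to\infty$.

Let the integer $h$ tend to infinity so slowly that
$$h=o(\min\{b,\log n\}),\qquad 2^h\le\rho\sqrt N,\qquad 2h+14\le b-\log(\rho\sqrt N).$$
In the case $\rho\ge1/2$, also require $3h+2\le b-\frac12\log n$. Choose $J$ so that $R=4\rho2^{-J}$ satisfies
$$2^h<R^2N\le4\cdot2^h .$$
Then $J\ge0$ and $b\ge J+2h+12$. By (3), Lemma B.1 needs at most $1+3Ch2^{-h}n=o(n)$ samples. We reserve these and use the first $n'=(1-o(1))n$ samples to compute the residues.

Set
$$w_0=\lceil\tfrac12\log n\rceil+2h,\qquad q=\min\Big\{d,\Big\lfloor\frac{\lfloor B\rfloor-hd}{w_0}\Big\rfloor\Big\}.$$
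The memory holds $d$ registers of $h$ bits and $q$ counters of $w_0$ bits. We have $q/d\le N/n$. We also have $q/d=(1-o(1))N/n$. Indeed, $q=d$ when $\rho\ge1/2$. When $d\ge\log n$, we have $B/\log n\to\infty$, so the floors are negligible.

**Computing the residues.** Write the list $1,\dots,d$ a total of $h$ times, and cut it into consecutive groups of size $q$, the last possibly smaller. No group repeats a coordinate. Give each group its own period of $\ell=\lfloor n'/\lceil hd/q\rceil\rfloor$ samples. Each coordinate is then observed $m=h\ell$ times, where $(1-o(1))N\le m\le N$.

In each period, every coordinate in the group runs a counter with modulus $mR$ and $\lceil hmR\rceil\le2^{w_0}$ values. At the end of the period, divide the counter by $m$ and round it stochastically to $2^{-h}R\mathbb Z$. Add the result modulo $R$ to the register $v_i$, which starts at zero.

After all periods, $v_i=\theta_i+e_i\pmod R$. Here $e_i$ is a sum of sampling and rounding errors, each centered given the earlier ones. Therefore
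$$\mathbb Ee_i^2\le\frac{\sigma_i^2+1/(4h^2)}m+\frac{h4^{-h}R^2}4=\frac{\sigma_i^2+o(1)}N .$$
The same decomposition shows that $e_i$ is $2/N$-sub-Gaussian for large $n$. Hence $\mathbb P(|e_i|>R/4)\le2\exp(-2^h/64)$.

Now apply Lemma B.1, using $|v_i-\theta_i|_R\le|e_i|$. Since $R^2\le4\cdot2^h/N$, its last two error terms are $o(1/N)$. ∎

### B.4 Proof of Corollary 3

If $b-b^*\to\infty$, then eventually $N=n$, and Theorem 2(2) applies.

Conversely, suppose $n\mathcal R\to1$. Bound (1) gives $b\ge\log(\rho\sqrt n)-O(1)$. Bound (2) with $r=\min\{\rho,n^{-1/4}\}$ gives $1/\mathcal R\le(1+o(1))N+o(n)$. Hence $N/n\to1$, which means $b\ge(\frac12-o(1))\log n$. ∎

## C Proof of the Extensions

### C.1 Proof of Theorem 7

**Lower bound.** Applying (1) to a cube inside $\Theta$ gives the term $4^{-B/d}$. On that cube, the Hellinger distance is at most a constant times the Euclidean distance. Le Cam's two-point method then gives the term $1/n$.

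**Reduction to a mean.** Fix $\eta\in(0,1/2)$, and let $\xi_\theta$ denote the score. Let $\psi$ be a bounded function with values in $\mathbb R^d$. By Assumption 2, the map $G(\theta)=\mathbb E_\theta\psi=\int\psi\,(\sqrt{p_\theta})^2$ is continuously differentiable, with $G'(\theta)=\mathbb E_\theta[\psi\xi_\theta^\top]$. The maps $\theta\mapsto\mathbb E_\theta\|\psi\|^2$ and $\theta\mapsto I(\theta)$ are continuous.

For $\theta_0\in\Theta$, take $\psi=I(\theta_0)^{-1}\xi_{\theta_0}\mathbf 1\{\|\xi_{\theta_0}\|\le K\}$. Then $\mathbb E_{\theta_0}\|\psi\|^2\le\operatorname{tr}I(\theta_0)^{-1}$, and $G'(\theta_0)\to I_d$ as $K\to\infty$. So for large $K$ there is an open ball around $\theta_0$ on which
$$\|G'(\theta)-I_d\|_{\rm op}\le\eta,\qquad\mathbb E_\theta\|\psi\|^2\le\operatorname{tr}I(\theta)^{-1}+\eta .$$
On this ball, $\|G(\theta)-G(\theta')\|\ge(1-\eta)\|\theta-\theta'\|$. By Kirszbraun's theorem, the inverse of $G$ on the ball extends to a $(1-\eta)^{-1}$-Lipschitz map on $\mathbb R^d$.

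Cover $\Theta$ by finitely many of the concentric balls of half the radius. Let $r_0$ be the smallest of these half-radii.

**Choosing a ball.** The pairs in $\Theta^2$ at distance at least $r_0$ form a compact set. By injectivity and continuity, there are finitely many events and a number $\gamma>0$ such that, for each such pair, the probabilities of some event differ by at least $\gamma$.

Count these events on the first $\lceil\log^2n\rceil$ samples, using $O(\log\log n)$ bits. Choose $\tilde\theta\in\Theta$ whose probabilities best match the frequencies in maximum norm. By Hoeffding's inequality, $\|\tilde\theta-\theta\|<r_0$ except with probability $o(1/n)$, uniformly in $\theta$.

Keep only the index of a half-radius ball containing $\tilde\theta$, which takes $O(1)$ bits. Except on the failure event, the corresponding full ball contains $\theta$.

**Estimation.** On the remaining samples, estimate the mean of that ball's statistic $\psi$, rescaled so that its coordinates lie in $[-1,1]$. Appendix B applies with $\rho=1$. Undo the scaling, apply the extended inverse of $G$, and project onto the convex hull of $\Theta$. The failure event contributes $o(1/n)$ to the risk.

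If $B-\frac d2\log n\to\infty$, Lemma B.2 gives, uniformly in $\theta$,
$$n\,\mathbb E_\theta\|\hat\theta-\theta\|^2\le(1-\eta)^{-2}\big(\operatorname{tr}I(\theta)^{-1}+\eta\big)+o(1).$$
Letting $\eta\to0$ sufficiently slowly proves the second claim.

For the first claim, fix $\eta=1/4$ and run the procedure with $n$ replaced by $n_1=\min\{n,\lfloor4^{B/d}\rfloor\}$. If $n_1$ is below a model-dependent constant, a constant output suffices. Otherwise the initial counts fit in memory, since $B\ge\frac d2\log n_1$. The mean estimator from Theorem 2(1) then gives risk $O(1/n_1)$. ∎

### C.2 Proof of Theorem 8

Constants in this proof depend on $s$ and $A$.

**Lower bound.** For any $d$, the ellipsoid contains the cube $[-r,r]^d$ with $r=d^{-s-1/2}$. By Bessel's inequality, it suffices to bound the error in these $d$ coefficients. We may clip their estimates to the cube. Taking $d=\lceil B\rceil$ in (1) gives total risk $\gtrsim dr^2\asymp B^{-2s}$.

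For the other two terms we may assume that $n$ is large, since the minimax risk is nonincreasing in $n$. Let
$$d=\Big\lceil\min\big\{n^{1/(2s+1)},\,(nB/\log n)^{1/(2s+2)}\big\}\Big\rceil .$$
Group the samples into $T=\lceil n/m\rceil$ blocks of size $m=\lceil C_1d\log n\rceil$, padding the last block with extra samples. A $B$-bit learner is also a $B$-bit learner on the blocks. We have $mT\le2n$ and $\log T\gtrsim\log n$.

Let $\Phi\in\mathbb R^{m\times d}$ be the design matrix of a block. Then $\Phi^\top\Phi$ has mean $mI_d$ and is a sum of independent positive semidefinite matrices of norm at most $A^2d$. The matrix Chernoff bound (Tropp, 2012) gives, for large $C_1$,
$$\mathbb P(\|\Phi^\top\Phi\|_{\rm op}>2m)\le d\,(e/4)^{m/(A^2d)}\le n^{-2}.$$

Condition every block's design on $\|\Phi^\top\Phi\|_{\rm op}\le2m$. This changes the law of the data by at most $1/n$ in total variation, and the risk by at most $4dr^2/n$. The conditioned blocks are i.i.d., and their design law does not depend on $\theta$. Their score $\Phi^\top(y-\Phi\theta)$ is $2m$-sub-Gaussian.

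Applying (2) to the blocks gives total risk at least a constant times
$$\frac{d^2}{\min\{nd,\ nB/\log n\}+d^{2s+2}}\ \ge\ \frac12d^{-2s},$$
where the inequality follows from the choice of $d$. The correction $4dr^2/n=4d^{-2s}/n$ is negligible. This gives the first two terms.

**Upper bound.** If $B$ is below a large constant, output zero. We may also assume $n\le\lceil B^{2s+2}\rceil$. At that sample size the claimed rate is already $O(B^{-2s})$, so further samples can be ignored. In particular, $\log n\lesssim\log B$. For a small constant $c$, let
$$d=\Big\lceil c\min\big\{n^{1/(2s+1)},\ (nB/\log n)^{1/(2s+2)},\ B\big\}\Big\rceil .$$

Estimate each $\theta_i$ with $i\le d$ by averaging $y\varphi_i(x)$. Clip $y$ to $[-n,n]$ and round each summand to a multiple of $1/n$. Since $\mathbb Ey^2\le2$, each summand has bounded variance and bias $O(1/n)$. Each running sum takes $O(\log n)$ bits.

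Half of the memory therefore holds $q\asymp B/\log n$ sums, with $q\ge1$. Process the coefficients in $\lceil d/q\rceil$ successive groups, dividing the samples equally, and clip the averages to $[-1,1]$. The resulting estimates $\tilde\theta_i$ satisfy
$$\mathbb E\sum_{i\le d}(\tilde\theta_i-\theta_i)^2\lesssim\frac dn\Big(1+\frac{d\log n}B\Big)\lesssim d^{-2s}.\tag{4}$$

It remains to store the finished estimates in the other half of the memory. Let
$$\mathcal Z=\Big\{z\in\mathbb Z^d:\sum_i(i/d)^{2s}z_i^2\le d\Big\}.$$
This set has $2^{O(d)}$ elements, because
$$|\mathcal Z|\le e^d\prod_{i\le d}\sum_{z\in\mathbb Z}e^{-(i/d)^{2s}z^2}\le e^d\prod_{i\le d}3(d/i)^s\le(3e^{1+s})^d .$$

Put $\delta=d^{-s-1/2}$. For $k\ge0$, let $z_i^{(k)}$ be $\tilde\theta_i/(2^k\delta)$ rounded toward zero if coefficient $i$ is finished, and zero otherwise. Store the least $k$ with $z^{(k)}\in\mathcal Z$, together with $z^{(k)}$.

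This pair can be updated after each group. The least $k$ never decreases, and $z^{(k+1)}$ is $z^{(k)}/2$ rounded toward zero. Since $|\tilde\theta_i|\le1$, we always have $k\lesssim1+\log d$. The pair thus takes $O(d)$ bits, which is at most $B/2$ for small $c$.

Output $\hat f=\sum_{i\le d}2^k\delta z_i^{(k)}\varphi_i$. The squared rounding error is at most $d4^k\delta^2$. For $k=0$ this equals $d^{-2s}$. For $k\ge1$, the fact that $z^{(k-1)}\notin\mathcal Z$ gives
$$d4^k\delta^2\le4\sum_{i\le d}(i/d)^{2s}\tilde\theta_i^2\le8d^{-2s}+8\sum_{i\le d}(\tilde\theta_i-\theta_i)^2 .$$
Finally, $\sum_{i>d}\theta_i^2\le d^{-2s}$. Together with (4), the risk is $O(d^{-2s})$, which is the claimed rate. ∎
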